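# A Short Proof of the Sensitivity Theorem for Static Traffic User Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu (2008) proved that an equilibrium arc flow extends to a locally unique, Lipschitz continuous, semidifferentiable function of the cost parameters and the travel demand. The hypotheses are that the arc cost function is continuously differentiable, the base demand is strictly positive, and the linearized normal map on the critical cone is a homeomorphism. We give a short proof of this theorem under the same hypotheses, including its three sufficient conditions for the homeomorphism property, its derivative formulas, and its linear programming test. The proof describes cones by their generators, which in a network are exchanges of flow between two routes. It needs only the contraction mapping principle and basic facts about convex sets.

*Key words:* traffic user equilibrium; sensitivity analysis; finitely generated cones

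## Introduction

This paper reproves the main result of Lu (2008, Theorem 2.3) in two steps. The first step treats a variational inequality whose feasible set is, locally, a translate of one finitely generated cone. We rewrite it as a fixed-point equation, from which existence, uniqueness, Lipschitz continuity, and the semiderivative all follow. The second step shows that a traffic problem with strictly positive base demand has this form, with generators that can be read from the list of routes.

After fixing notation and reviewing earlier work, we take the first step in §1 and the second in §2. The complete theorem is stated as Theorem 2.4. Section 3 contains an example, and §4 concludes.

For a finite set $\mathcal G\subset\mathbb R^n$, let $\operatorname{cone}\mathcal G$ be the set of its nonnegative combinations, with $\operatorname{cone}\varnothing=\{0\}$. For a convex set $C$ and $z\in C$, we write $T_C(z)$ for the tangent cone and
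$$N_C(z)=\{v\mid \langle v,z'-z\rangle\le 0\text{ for all }z'\in C\}$$
for the normal cone. Both depend only on the part of $C$ near $z$, and $N_C(z)$ is empty if $z\notin C$. For nonempty closed convex $C$, the Euclidean projector is $\Pi_C$, and the *normal map* of a function $L$ is $L_C(y)=L(\Pi_C(y))+y-\Pi_C(y)$. A function $F$ is *semidifferentiable* at $\xi^0$ if $F(\xi^0+\xi)=F(\xi^0)+dF(\xi^0)(\xi)+o(\|\xi\|)$ with $dF(\xi^0)$ continuous and positively homogeneous.

Besides the contraction mapping principle, we use the following textbook facts (see, e.g., Rockafellar 1970).

- **Carathéodory.** Each point of $\operatorname{cone}\mathcal G$ is a nonnegative combination of linearly independent members of $\mathcal G$.
- **Minkowski–Weyl and Farkas.** A cone is finitely generated if and only if it is polyhedral convex. The normal cone to $\{z\mid Mz\le0,\ Ez=0\}$ at one of its points $z$ is $\{M^T\nu+E^T\mu\mid 0\le\nu\perp Mz\}$.
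- **Projection.** The map $\Pi_C$ is nonexpansive, and $z=\Pi_C(y)$ if and only if $y-z\in N_C(z)$.

Consider a network with $\alpha$ arcs and $\omega$ origin-destination (OD) pairs. Its finite route set $\mathcal P$ is the disjoint union of the sets $\mathcal P_w$ of routes serving each pair $w$. With $\Lambda$ and $\Delta$ the OD-route and arc-route incidence matrices, the arc flows that meet a demand $d$ form the set
$$S(d)=\{\Delta q\mid q\ge0,\ \Lambda q=d\}.$$
Let $f(u,x)\in\mathbb R^\alpha$ be the arc costs at flow $x$ and parameter $u\in\mathbb R^m$. The equilibrium arc flows are the solutions of
$$0\in f(u,x)+N_{S(d)}(x)\tag{0.1}$$
(Smith 1979; Dafermos 1980). We fix a solution $x^0$ for the data $(u^0,d^0)$ and any $q^0\ge0$ with $\Lambda q^0=d^0$ and $\Delta q^0=x^0$. We assume that $f$ is continuously differentiable near $(u^0,x^0)$, and write
$$f^0=f(u^0,x^0),\qquad f_u=d_uf(u^0,x^0),\qquad \tilde L=d_xf(u^0,x^0),\qquad L(x)=f^0+\tilde L(x-x^0).$$
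The *critical cone* is $K=\{z\in T_{S(d^0)}(x^0)\mid\langle f^0,z\rangle=0\}$.

Tobin and Friesz (1988), Cho, Smith, and Friesz (2000), and Yang and Bell (2005) computed derivatives of the equilibrium under strong monotonicity and strict complementarity assumptions. Yen (1995) obtained Lipschitz continuity under local strong monotonicity. Qiu and Magnanti (1989) and Patriksson and Rockafellar (2003) found directional derivatives in formulations with a fixed feasible set. More recently, Cominetti, Dose, and Scarsini (2023) and Wang, Shao, and Wu (2026) studied smoothness in the demand for separable nondecreasing costs.

Lu (2008) allowed both $f$ and $S(d)$ to vary, without requiring monotonicity or strict complementarity. That paper uses two Lipschitz selections of route flows to show that $S(d)$ is locally a translate of $S(d^0)$. It then combines results on normal maps (Robinson 1992), polyhedral multifunctions (Robinson 2007), and generalized equations (Lu and Robinson 2008). The translation property, the reference routes, and the route partition used below are all due to Lu.

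The shortest earlier argument that we know how to assemble takes Lu's translation property, changes variables, and applies the theory for a fixed polyhedron in Dontchev and Rockafellar (2014). That theory rests on Robinson's reduction lemma (their Lemma 2E.4), his implicit function theorem (Robinson 1980), and the Lipschitz continuity of single-valued polyhedral maps (see Robinson 1981). Ioffe (2015) gave another approach to the fixed-polyhedron theory, through metric regularity.

We keep this outline but cite none of its ingredients in the proofs. Our contribution is to show that, in terms of generators, the translation property reduces to one linear identity and Carathéodory's theorem, and the reduction lemma to the persistence of finitely many strict inequalities. The remaining devices are classical and are credited where they appear.

## 1. Techniques

We first prove two lemmas about cones and then apply them to variational inequalities over moving sets.

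### 1.1. Finitely Generated Cones

Let $C=\operatorname{cone}\mathcal G$. Testing the definition of $N_C(z)$ at $z'=0$, $z'=2z$, and $z'=z+g$ shows that $-v\in N_C(z)$ requires $z\in C$, $\langle v,z\rangle=0$, and $\langle v,g\rangle\ge0$ for all $g\in\mathcal G$. These conditions are clearly also sufficient. When the inequalities hold, a nonnegative combination of generators is orthogonal to $v$ exactly when every generator with a positive coefficient is. Therefore
$$-v\in N_C(z)\iff \langle v,g\rangle\ge0\ \text{ for all }g\in\mathcal G\quad\text{and}\quad z\in\operatorname{cone}\{g\in\mathcal G\mid\langle v,g\rangle=0\}.\tag{1.1}$$
This is the user equilibrium principle for a cone: no generator has negative cost, and only generators of zero cost are used. It gives the reduction lemma at once.

**Lemma 1.1.** *Let $T=\operatorname{cone}\mathcal G$ and $-f^0\in N_T(0)$. Put $K=\{z\in T\mid\langle f^0,z\rangle=0\}$ and $\mathcal G_0=\{g\in\mathcal G\mid\langle f^0,g\rangle=0\}$. Then $K=\operatorname{cone}\mathcal G_0$, and for all $v$ near $f^0$ and all $z$,*
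$$-v\in N_T(z)\iff -v\in N_K(z).$$

*Proof.* We have $\langle f^0,g\rangle>0$ for each $g\in\mathcal G\setminus\mathcal G_0$, which gives the first claim. For $v$ near $f^0$, also $\langle v,g\rangle>0$ for each such $g$. Deleting these generators then leaves the right side of (1.1) unchanged. ∎

The next lemma concerns the linear problem
$$a\in\tilde Lz+N_K(z).\tag{1.2}$$
Its last step is a standard argument for piecewise linear maps (cf. Fujisawa and Kuh 1972).

**Lemma 1.2.** *Let $K=\operatorname{cone}\mathcal G_0$, and let $L$ be an affine map of $\mathbb R^n$ with linear part $\tilde L$. Then $L_K$ is a homeomorphism of $\mathbb R^n$ if and only if (1.2) has exactly one solution $\sigma(a)$ for each $a$. In that case $\sigma$ is positively homogeneous and Lipschitz continuous, and $\sigma(a)=\Pi_K\circ L_K^{-1}(a+L(0))$.*

*Proof.* By the projection property, the maps $z\mapsto z+a-\tilde Lz$ and $y\mapsto\Pi_K(y)$ are inverse bijections between the solutions of (1.2) and the solutions of $L_K(y)=a+L(0)$. So the continuous map $L_K$ is bijective exactly when $\sigma$ is well defined, and its inverse is then continuous if $\sigma$ is. It remains to show that $\sigma$, when well defined, is positively homogeneous and Lipschitz continuous.

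By (1.1), the graph of $\sigma$ is the union, over $\mathcal J\subset\mathcal G_0$, of the polyhedral convex cones
$$\Gamma_{\mathcal J}=\{(a,z)\mid z\in\operatorname{cone}\mathcal J,\ \ \langle\tilde Lz-a,g\rangle\ge0\text{ for }g\in\mathcal G_0,\text{ with equality for }g\in\mathcal J\}.$$
This gives homogeneity. Since $\sigma$ is single valued, the subspace $\Gamma_{\mathcal J}-\Gamma_{\mathcal J}$ contains no point $(0,z)$ with $z\ne0$, so it is the graph of a linear map on a subspace. Let $\lambda>0$ bound the norms of these finitely many maps.

Then $\sigma$ has Lipschitz modulus $\lambda$ on the projection of each $\Gamma_{\mathcal J}$ to the $a$-space. These projections are closed and convex, and they cover $\mathbb R^n$. Any line segment thus splits into finitely many subsegments, each lying in one projection. Adding the estimates shows that $\sigma$ has modulus $\lambda$ everywhere. ∎

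### 1.2. Sensitivity of Variational Inequalities

In this subsection $S(d)$ is any convex subset of $\mathbb R^n$, given for $d$ in a set $D\subset\mathbb R^k$ containing $d^0$. The function $f$, with values in $\mathbb R^n$, need only be Lipschitz continuous near $(u^0,x^0)$ and *strictly differentiable in $x$ uniformly in $u$*. The latter means that, for each $\epsilon>0$, the function $f(u,x)-\tilde Lx$ has Lipschitz modulus $\epsilon$ in $x$ on some neighborhood of $(u^0,x^0)$. A continuously differentiable $f$ has both properties. The contraction argument below is that of Robinson (1980).

**Theorem 1.3.** *In this setting, assume the following:*

1. *The point $(u^0,d^0,x^0)$ satisfies (0.1).*
2. *There are a finitely generated cone $T$ and a matrix $R$ such that, for all $(d,z)\in D\times\mathbb R^n$ near $(d^0,0)$,*
$$x^0+R(d-d^0)+z\in S(d)\iff z\in T.$$
3. *The normal map $L_K$ of the critical cone $K$ is a homeomorphism.*

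*Then there are neighborhoods $U'$ of $u^0$, $D'$ of $d^0$ in $D$, and $X'$ of $x^0$ such that (0.1) has exactly one solution $x(u,d)$ in $X'$ for each $(u,d)\in U'\times D'$. This solution is Lipschitz continuous on $U'\times D'$.*

*If also $f$ is differentiable at $(u^0,x^0)$ and $D$ is a neighborhood of $d^0$, then $x(\cdot,\cdot)$ is semidifferentiable at $(u^0,d^0)$, with*
$$dx(u^0,d^0)(r,s)=\sigma(-f_ur-\tilde LRs)+Rs.\tag{1.3}$$

*Proof.* Write
$$\xi=(r,s)=(u-u^0,d-d^0),\qquad x=x^0+Rs+z,\qquad \varphi(\xi,z)=f(u,x),$$
always with $d\in D$. Assumption 2 gives $T=T_{S(d^0)}(x^0)$, and $N_{S(d)}(x)=N_T(z)$ for small $(\xi,z)$. In particular $-f^0\in N_T(0)$. By Lemma 1.1, for small $(\xi,z)$ the problem (0.1) is equivalent to $-\varphi(\xi,z)\in N_K(z)$. As $f^0$ is orthogonal to $K$, this is the same as $f^0-\varphi(\xi,z)\in N_K(z)$, that is,
$$z=\Psi_\xi(z):=\sigma\big(\tilde Lz+f^0-\varphi(\xi,z)\big).\tag{1.4}$$

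Let $\lambda>0$ and $\kappa>0$ be Lipschitz moduli of $\sigma$ and, near the origin, of $\varphi$. Choose $\delta>0$ so that for $\|\xi\|,\|z\|\le\delta$ the equivalence above holds, $\varphi$ has modulus $\kappa$, and $\varphi(\xi,z)-\tilde Lz$ has modulus $1/(2\lambda)$ in $z$. On this set,
$$\|\Psi_\xi(z)-\Psi_{\xi'}(z')\|\le\tfrac12\|z-z'\|+\lambda\kappa\|\xi-\xi'\|,\qquad \Psi_0(0)=0.$$
For $\|\xi\|\le\min\{\delta,\delta/(2\lambda\kappa)\}$, the map $\Psi_\xi$ is therefore a contraction of the ball $\|z\|\le\delta$ into itself. Its unique fixed point $z_\xi$ satisfies $z_0=0$ and $\|z_\xi-z_{\xi'}\|\le2\lambda\kappa\|\xi-\xi'\|$.

Put $x(u,d)=x^0+Rs+z_\xi$, and let $X'$ be the ball of radius $\delta/2$ about $x^0$. Take $U'$ and $D'$ so small that $z_\xi$ is defined, $\|Rs\|\le\delta/2$, and $x(u,d)\in X'$. Every solution in $X'$ then has $\|z\|\le\delta$, so it equals $x(u,d)$.

Finally, suppose that $f$ is differentiable at $(u^0,x^0)$. Since $z_\xi=O(\|\xi\|)$, the argument of $\sigma$ in (1.4) at $z=z_\xi$ is $-f_ur-\tilde LRs+o(\|\xi\|)$. The Lipschitz continuity and homogeneity of $\sigma$ give (1.3). ∎

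This also proves the abstract result of Lu (2008, Theorem 1.3). There $S(d^0)$ is polyhedral, and $S(d)$ agrees near $x^0$ with $S(d^0)+R(d-d^0)$. A polyhedron agrees near $x^0$ with $x^0$ plus its tangent cone, so Assumption 2 holds. The expression for $\sigma$ in Lemma 1.2 turns (1.3) into Lu's formula (1.9).

## 2. Sensitivity of Traffic User Equilibria

We return to the network and assume $d^0>0$ throughout this section. Section 2.1 verifies Assumption 2 of Theorem 1.3, §2.2 describes $K$, and §2.3 gives conditions for Assumption 3. Sections 2.4 and 2.5 compute semiderivatives and derivatives, and §2.6 collects the results.

### 2.1. Feasible Arc Flows

Call a route $p$ *used* if $q^0_p>0$, and *optimal* if its cost $c^0_p=(\Delta^Tf^0)_p$ is least among the routes of its OD pair. Because $d^0>0$, each pair $w$ has a used route. Choose one as the reference route $p(w)$, and partition $\mathcal P$ into four sets:

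- $\mathcal P^1$, the reference routes;
- $\mathcal P^2$, the other used routes;
- $\mathcal P^{00}$, the unused optimal routes;
- $\mathcal P^{01}$, the remaining unused routes.

The subscripts $1,2,00,01$ denote the corresponding blocks of vectors and of matrix columns. We order $\mathcal P^1$ so that $\Lambda_1=I$. Define
$$G=\Delta-\Delta_1\Lambda .$$
For $p\in\mathcal P_w$, the column $g_p$ of $G$ is the change in arc flow caused by moving one unit from $p(w)$ to $p$. In particular $G_1=0$. Set
$$\mathcal G=\{g_p\mid p\in\mathcal P^{00}\cup\mathcal P^{01}\}\cup\{\pm g_p\mid p\in\mathcal P^2\},\qquad T=\operatorname{cone}\mathcal G .$$

**Lemma 2.1.** *For all $(s,z)$ near the origin, $x^0+\Delta_1s+z\in S(d^0+s)$ if and only if $z\in T$.*

*Proof.* Every $q$ with $\Lambda q=d^0+s$ satisfies
$$\Delta q=x^0+\Delta_1s+G(q-q^0).\tag{2.1}$$
If $q\ge0$, then $q-q^0$ is nonnegative on the unused routes, so $G(q-q^0)\in T$. This proves the "only if" part.

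Conversely, let $z\in T$, and write it as a nonnegative combination of linearly independent members of $\mathcal G$. There are finitely many independent subsets, so the coefficients are at most a fixed multiple of $\|z\|$. Thus $z=Gh$, where $h=O(\|z\|)$ and $h$ is nonnegative on the unused routes.

Put $q_p=q^0_p+h_p$ for $p\notin\mathcal P^1$, and let $\Lambda q=d^0+s$ determine the flows on the reference routes. Then $q$ is nonnegative on the unused routes. For small $(s,z)$ it is positive on the used routes, because $q-q^0=O(\|s\|+\|z\|)$. Since $G_1=0$, we have $G(q-q^0)=z$, and (2.1) completes the proof. ∎

### 2.2. Critical Cone

Taking $s=0$ in Lemma 2.1 gives $T=T_{S(d^0)}(x^0)$, so $\langle f^0,g\rangle\ge0$ for all $g\in\mathcal G$. As $\langle f^0,g_p\rangle=c^0_p-c^0_{p(w)}$ for $p\in\mathcal P_w$, each reference route is optimal, and the generators of positive cost are exactly those from $\mathcal P^{01}$. Lemma 1.1 yields
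$$K=\{G_{00}h_{00}+G_2h_2\mid h_{00}\ge0\}=\{\Delta h\mid\Lambda h=0,\ h_{00}\ge0,\ h_{01}=0\}.\tag{2.2}$$
The second equality holds because $\Lambda h=0$ merely determines $h_1$ from the other blocks, and it implies $\Delta h=Gh$.

Let the columns of $A$ be a basis of the range of $G_2$, and let $B$ consist of the columns of $G_{00}$ outside that range. Then
$$K=\{A\theta+B\tau\mid\tau\ge0\}.\tag{2.3}$$
Let the columns of $\tilde A$ be a basis of the range of $[A,B]$, which is $K-K$.

### 2.3. Homeomorphism Condition

A *P-matrix* is a square matrix whose principal minors are all positive. Lu's three sufficient conditions are as follows. Conditions on empty matrices hold vacuously, and positive definiteness does not require symmetry.

**(H1)** The matrix $\tilde A^T\tilde L\tilde A$ is positive definite.

**(H2)** The matrix $A^T\tilde LA$ is nonsingular, and $B^T\tilde LB-B^T\tilde LA(A^T\tilde LA)^{-1}A^T\tilde LB$ is a P-matrix.

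**(H3)** For some representation $K=\{z\mid Mz\le0,\ Ez=0\}$, the matrix $W=\begin{bmatrix}\tilde L&E^T\\-E&0\end{bmatrix}$ is nonsingular, and $[M,0]\,W^{-1}[M,0]^T$ is a P-matrix.

Here (H2) is Lu's Conditions 1.1 and 1.2, and (H3) is Lu's Conditions 2.1 and 2.2. Both lead to the classical lemma below (Samelson, Thrall, and Wesler 1958; Robinson 1980). We prove it by an induction on ratios of minors, in the manner of Fujisawa and Kuh (1972).

**Lemma 2.2.** *If $Q_{11}$ is nonsingular and $P=Q_{22}-Q_{21}Q_{11}^{-1}Q_{12}$ is a P-matrix, then for all $b_1,b_2$ exactly one pair $(\theta,\tau)$ satisfies*
$$Q_{11}\theta+Q_{12}\tau=b_1,\qquad 0\le\tau\perp Q_{21}\theta+Q_{22}\tau-b_2\ge0 .$$

*Proof.* Eliminating $\theta$ leaves $0\le\tau\perp y\ge0$, where $y=P\tau+b$ for some $b$. We use induction on the order $l$ of $P$, the case $l=0$ being trivial. Fix $\tau_l=t\ge0$. By induction, the first $l-1$ complementarity conditions determine $\tau_1,\dots,\tau_{l-1}$, and hence a value $y_l(t)$.

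For $I\subset\{1,\dots,l-1\}$, the equations $y_i=0$ for $i\in I$ and $\tau_i=0$ for the other $i<l$ define $\tau$ as an affine function of $t$. This candidate satisfies the first $l-1$ conditions on a closed interval of values of $t$, possibly empty or unbounded. There $y_l(t)$ is affine, with slope
$$P_{ll}-P_{lI}P_{II}^{-1}P_{Il}=\det P_{I\cup\{l\},I\cup\{l\}}/\det P_{II}>0.$$
These finitely many intervals cover $[0,\infty)$, so $y_l$ is continuous, strictly increasing, and unbounded above. Exactly one $t$ therefore satisfies $0\le t\perp y_l(t)\ge0$. ∎

**Proposition 2.3.** *Each of (H1), (H2), and (H3) implies that $L_K$ is a homeomorphism.*

*Proof.* By Lemma 1.2, we need only show that (1.2) has exactly one solution for each $a$.

Under (H1) we use the argument of Lions and Stampacchia (1967). There is $\gamma>0$ with $\langle\tilde Le,e\rangle\ge\gamma\|e\|^2$ for $e\in K-K$, so
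$$\|e-t\tilde Le\|^2\le(1-2t\gamma+t^2\|\tilde L\|^2)\|e\|^2\quad\text{for }t>0.$$
For small $t>0$, the map $z\mapsto\Pi_K(z-t(\tilde Lz-a))$ is thus a contraction of $K$. Its fixed points are the solutions of (1.2).

Under (H2), equations (1.1) and (2.3) show that the solutions are the points $z=A\theta+B\tau$ with
$$A^T(\tilde Lz-a)=0,\qquad 0\le\tau\perp B^T(\tilde Lz-a)\ge0 .$$
Apply Lemma 2.2 to the blocks of $Q=[A,B]^T\tilde L[A,B]$.

Under (H3), $z$ is a solution exactly when there are $\mu$ and $\nu$ with
$$\tilde Lz+E^T\mu+M^T\nu=a,\qquad -Ez=0,\qquad 0\le\nu\perp-Mz\ge0 .$$
Apply Lemma 2.2 with $\theta=(z,\mu)$, $\tau=\nu$, $Q_{11}=W$, $Q_{12}=[M,0]^T$, $Q_{21}=-[M,0]$, and $Q_{22}=0$. ∎

### 2.4. Semidifferentiability

Suppose that $L_K$ is a homeomorphism. By Lemma 2.1, Theorem 1.3 applies with $R=\Delta_1$. It gives a locally unique, Lipschitz continuous equilibrium $x(u,d)$ with semiderivative $z(r,s)+\Delta_1s$, where $z(r,s)$ is the unique solution of
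$$0\in f_ur+\tilde L(z+\Delta_1s)+N_K(z).\tag{2.4}$$
This is Lu's problem (2.27) after its constant terms cancel. By (2.2), it is a traffic equilibrium problem with affine arc costs and zero demands. Flows on used routes are unrestricted in sign, and the routes of $\mathcal P^{01}$ are closed.

### 2.5. Differentiability

Suppose in addition that $K$ is a subspace. Then $K$ is the range of $\tilde A$, and (1.2) says that $z=\tilde A\theta$ with $\tilde A^T\tilde L\tilde A\theta=\tilde A^Ta$. Uniqueness for $a=0$ makes $\tilde A^T\tilde L\tilde A$ nonsingular, so $\sigma$ is linear. By (1.3), $x(\cdot,\cdot)$ is differentiable at $(u^0,d^0)$, with Jacobians
$$x_u=-\tilde A(\tilde A^T\tilde L\tilde A)^{-1}\tilde A^Tf_u,\qquad x_d=\Delta_1-\tilde A(\tilde A^T\tilde L\tilde A)^{-1}\tilde A^T\tilde L\Delta_1 .\tag{2.5}$$

To test whether $K$ is a subspace, consider the linear program with zero objective and constraints
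$$G_{00}h_{00}+G_2h_2=0,\qquad h_{00}\ge\mathbf 1,\tag{2.6}$$
where $\mathbf 1$ is a vector of ones. If $K$ is a subspace, then $-G_{00}\mathbf 1=G_{00}h'+G_2h_2$ for some $h'\ge0$ and $h_2$, and $(\mathbf 1+h',h_2)$ satisfies (2.6). Conversely, if (2.6) holds, solving its equation for $-g_p$ shows that $-g_p\in K$ for each $p\in\mathcal P^{00}$. Then $K$ contains the negative of each of its generators, so it is a subspace.

### 2.6. Summary

Sections 2.1–2.5 prove the following statement, which is Theorem 2.3 of Lu (2008).

**Theorem 2.4.** *Let $x^0$ solve the traffic problem (0.1) at $(u^0,d^0)$, let $f$ be continuously differentiable near $(u^0,x^0)$, and let $d^0>0$. For any choice of $q^0$ and of reference routes, the following hold.*

1. *The critical cone $K$ is given by (2.2) and (2.3).*
2. *Suppose that $L_K$ is a homeomorphism. Then there are neighborhoods $U'$ of $u^0$, $D'$ of $d^0$, and $X'$ of $x^0$ such that (0.1) has exactly one solution $x(u,d)$ in $X'$ for each $(u,d)\in U'\times D'$. This solution is Lipschitz continuous on $U'\times D'$ and semidifferentiable at $(u^0,d^0)$, with $dx(u^0,d^0)(r,s)=z(r,s)+\Delta_1s$, where $z(r,s)$ is the unique solution of (2.4).*
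3. *Any one of (H1), (H2), and (H3) makes $L_K$ a homeomorphism.*
4. *If $L_K$ is a homeomorphism and $K$ is a subspace, then $x(\cdot,\cdot)$ is differentiable at $(u^0,d^0)$, with Jacobians (2.5).*
5. *The cone $K$ is a subspace if and only if (2.6) is feasible.*

We close this section by comparing the argument with the earlier ones.

Lu (2008, Proposition 1.2) translates the set of route flows and then passes to arc flows through two Lipschitz selections, each obtained from a theorem on projections onto moving polyhedra. The textbook route described in the Introduction needs this step too. Lemma 2.1 replaces it by comparing $S(d)$ directly with a cone. One inclusion is the identity (2.1), and the other needs only one short representation of each vector, with no continuous selection.

The same generators give the critical cone and the reduction lemma, through the single formula (1.1). Reducing to $K$ before solving then leaves one globally defined Lipschitz map $\sigma$ and one contraction. No localized inverse of a multifunction has to be constructed, and the semiderivative comes from the same equation (1.4) that gives existence.

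## 3. Example

Consider one OD pair whose travelers take one of the parallel arcs 1, 2 and then one of the parallel arcs 3, 4, 5. Let $f_a=x_a+u_a$ for $a\le4$ and $f_5=1+x_5+u_5$. At $u^0=0$ and $d^0=2$, the flow $x^0=(1,1,1,1,0)$ is an equilibrium, and all six routes are optimal.

Let $q^0$ put one unit on each of routes 13 and 24, with 13 as the reference route. Routes 14 and 23 could carry the same arc flow, so a feasible route flow need not be near $q^0$ even when its arc flow is near $x^0$. Lemma 2.1 only has to construct one that is.

The generators give
$$K=\{z\mid z_1+z_2=0,\ z_3+z_4+z_5=0,\ z_5\ge0\},$$
which is not a subspace. Since $\tilde L=I$, condition (H1) holds and $\sigma=\Pi_K$. By (1.3), $dx(u^0,d^0)(0,s)$ is the point of least norm in $\Delta_1s+K$:
$$s\left(\tfrac12,\tfrac12,\tfrac13,\tfrac13,\tfrac13\right)\ \text{ for }s\ge0,\qquad s\left(\tfrac12,\tfrac12,\tfrac12,\tfrac12,0\right)\ \text{ for }s\le0 .$$
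The equilibrium is thus semidifferentiable but not differentiable at the base point.

## 4. Conclusion

Near a strictly positive demand, the feasible arc flows locally form a translate of the cone generated by route exchanges. Exchanges of positive cost keep a positive cost under small perturbations and can be discarded. When the linearized problem on the remaining cone is always uniquely solvable, the equilibrium condition becomes the fixed-point equation of a contraction. This yields Lu's theorem with its original hypotheses and all of its conclusions.
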